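# An Optimal Depth Hierarchy for Sum-Product Networks with Subtraction and Squaring

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of removing one product layer from a sum-product network (SPN) when the shallower model may use negative or complex weights, may be squared, and only has to approximate its target. For every $\Delta$ we give a distribution on $N$ bits with a linear-size SPN of product depth $\Delta+1$. Its total variation distance from every such model of product depth $\Delta$ and size $2^{cN^{1/\Delta}}$ is $1-2^{-\Omega(N^{1/\Delta})}$, with constants independent of $\Delta$. At every fixed depth, we show that the worst-case cost of removing a layer is $2^{\Theta(L^{1/\Delta})}$ for trees with $L$ leaves and $N^{\Theta((N/\log N)^{1/\Delta})}$ for networks of polynomial size. The best previous lower bound for signed networks was $\exp(N^{\Omega(1/\Delta)})$, and it applied only to exact representation. Our proof expands the network into induced trees and bounds the rank of their sum in a way that does not involve the weights.

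## 1 Introduction

Sum-product networks (SPNs) are deep density models with exact inference [12]. A basic question about them is how much each layer contributes. Delalleau and Bengio [4] separated deep SPNs from shallow ones. Martens and Medabalimi [11], using a theorem of Raz and Yehudayoff [14], proved a superpolynomial separation between consecutive product depths. It concerns exact representation; for approximation they separated only the shallowest networks from deeper ones. Chillara, Engels, Limaye and Srinivasan [2] asked for the exact cost of removing a layer from a multilinear circuit, in which signs are allowed. For formulas of size $L$ they placed it between $\exp(L^{\Omega(1/\Delta)})$ and $\exp(L^{1/\Delta+o(1)})$, again for exact computation. Later work on probabilistic circuits compares trees with DAGs [17] and studies approximation by deterministic circuits [8]. Meanwhile, negative weights and squaring have been shown to save an exponential amount of size in some circuit classes [9, 10]. It has remained open whether these devices can stand in for a layer when only an approximate fit is needed. Hierarchies that survive approximation are known for Boolean circuits [15] and ReLU networks [16].

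We show that they cannot, and we find the optimal exponent. We start from the observation of Zhao, Poupart and Gordon [18] that an SPN is a sum of induced trees, and that evaluating the network with all weights and leaves set to one counts these trees. Once the weights have signs, the sum is no longer a mixture, and many poor components may cancel to give a good fit. The count survives, however. We cut off each induced tree where its scopes become small, and we place rank bounds instead of ones at the cut. The resulting evaluation bounds the rank of the network for every choice of weights. We then design targets on which this bound is exponentially small, and convert it into bounds on total variation distance and log-likelihood.

Several ingredients come from earlier work. Relative rank under a random partition of the variables, and its use on products of matched pairs, are due to Raz [13] and Raz and Yehudayoff [14]. Counting unbalanced factors is central to [2, 3], and anti-concentration of their imbalance is used in [6]. Rank bounds that tolerate approximation appear in [1, 7]. Our contributions are the truncation by level and the two targets. These let us charge each marked variable at a single level, so that no loss accumulates from layer to layer.

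## 2 Background

### 2.1 Sum-Product Networks with Signed Weights

All variables are Boolean and logarithms are in base 2. A *network* is a DAG of leaves, weighted sum nodes and product nodes. A leaf has a nonempty scope $A$ and computes a function $\sum_{i\in A}\phi_i(x_i)$. The scope of an internal node is the union of its children's scopes. Networks are *complete* (the children of a sum node have equal scopes) and *decomposable* (the children of a product node have disjoint scopes). The weights and the functions $\phi_i$ may be complex.

The *size* of a network is its number of nodes. Its *product depth* is the largest number of product nodes on a path. An *ordinary SPN* has indicator leaves and nonnegative weights. It is *deterministic* if, on every input, each sum node has at most one nonzero child. Our targets are ordinary SPNs. We allow the more general leaves so that the lower bounds also cover multilinear circuits.

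**Definition 1 (Model).** A *model* of size $s$ and product depth $\Delta$ is a distribution
$$Q(x)\propto\sum_{k=1}^K|f_k(x)|^p,\qquad p\in\{1,2\},$$
where $f_1,\dots,f_K$ are computed at distinct nodes of full scope, called roots, in a network of size at most $s$ and product depth at most $\Delta$.

This covers ordinary SPNs, subtractive mixtures, squared circuits and sums of squares. Different product nodes may split the variables in unrelated ways.

By merging adjacent sum nodes, we may assume that every child of a sum node is a product node or a leaf. We may also assume that every node of product depth $0$ is a leaf. Neither step adds nodes.

### 2.2 Relative Rank

**Definition 2 (Matching distribution).** The variables of a *matching distribution* $P$ consist of *selectors* and *data bits*. Each selector value $z$ in the support determines a set $M_z$ of disjoint pairs of data bits. Given $z$, the two bits of each pair share a uniform value, independently across pairs, and all unpaired data bits are $0$.

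An *orientation* $\sigma$ declares one bit of each pair a row bit and the other a column bit. Expectations are over $z\sim P$ and a uniformly random $\sigma$. For a set $A$ of variables, let $a(A)$ be its number of paired bits. Let $\delta(A)$ be its number of row bits minus its number of column bits.

Let $f$ have scope $A$. Fixing the selectors to $z$ and the unpaired bits to $0$ turns $f$ into a matrix, indexed by the values of the row bits and of the column bits in $A$. The *relative rank* $\mathrm{rr}(f)$ is the rank of this matrix divided by $2^{a(A)/2}$. It has three standard properties [14].

- **(R1)** $\mathrm{rr}(f)\le2^{-|\delta(A)|/2}$, since rank is at most the smaller dimension.
- **(R2)** A leaf has rank at most 2, so its relative rank is at most $\min\{1,2^{1-a(A)/2}\}$.
- **(R3)** For equal scopes, $\mathrm{rr}(\sum_iw_if_i)\le\sum_i\mathrm{rr}(f_i)$. For disjoint scopes, $\mathrm{rr}(fg)=\mathrm{rr}(f)\,\mathrm{rr}(g)$.

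The matrix of $P$ itself is a nonzero multiple of the identity, so $\mathrm{rr}(P)=1$.

## 3 A Depth Hierarchy for Approximation

This section reduces the lower bound to a condition on the target and then gives two targets that satisfy it. All proofs are in the appendices.

### 3.1 Rank as a Sum over Induced Trees

We designate some data bits as *marked*. Let $t(A)$ be the number of marked bits in $A$, and let $t_*$ be their total number. For a node $u$, the quantities $t(u)$, $a(u)$ and $\delta(u)$ refer to its scope.

**Definition 3 (Hard distribution).** A matching distribution is *$(\Delta,\Lambda)$-hard* if there are thresholds $t_*\ge n_0\ge\dots\ge n_\Delta$ and positive rates $\kappa_1,\dots,\kappa_\Delta$ with
$$\kappa_{h+1}\ge2\kappa_h\quad(1\le h<\Delta),\qquad \kappa_hn_{h-1}\ge\Lambda\quad(1\le h\le\Delta),$$
such that the following hold for all disjoint sets $A_1,\dots,A_J$ of variables, with $\mu=\sum_jt(A_j)$.

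- **(H1)** If $1\le h\le\Delta$ and every $t(A_j)<n_h$, then $\mathbb E\prod_j2^{-|\delta(A_j)|/2}\le2^{-\kappa_h\mu}$.
- **(H2)** If every $t(A_j)\ge n_\Delta$, then $\mathbb E\prod_j\min\{1,2^{1-a(A_j)/2}\}\le2^{-\kappa_\Delta\mu}$.

We write $\Gamma=\kappa_1t_*$, so that $\Gamma\ge\Lambda$.

The main condition is (H1). It says that cutting the variables into small pieces loses rank. The next definition stops an induced tree as soon as this happens.

**Definition 4 (Truncated induced tree).** Start with a root as the only growing node. The *level* of a node is the number of product nodes strictly above it in the tree.

1. At a growing sum node, keep exactly one child, which continues to grow.
2. At a growing product node of level $h-1$, keep all children. Freeze those that are leaves or have fewer than $n_h$ marked bits. The others continue to grow.
3. Freeze any growing node that is a leaf.

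A frozen node $u$ of level $h$ has value $\beta_u=2^{-|\delta(u)|/2}$ if $t(u)<n_h$. Otherwise $u$ is a leaf, and its value is $\beta_u=\min\{1,2^{1-a(u)/2}\}$.

**Theorem 1.** *If a root computes $f$, then*
$$\mathrm{rr}(f)\le\sum_{\mathcal T}\ \prod_{u\text{ frozen in }\mathcal T}\beta_u,$$
*where $\mathcal T$ ranges over the truncated induced trees of that root.*

**Remark.** The right-hand side does not contain the weights. With no truncation and every $\beta_u$ replaced by $1$, it is the network cardinality of [18]. Like that quantity, it can be evaluated from the bottom up.

**Theorem 2.** *Let $P$ be $(\Delta,\Lambda)$-hard. Consider a network over any field with product depth at most $\Delta$ and at most $s$ nodes, where $2\le s\le2^{\Lambda/20}$. With probability at least $1-2^{1-\Lambda/10}$ over $(z,\sigma)$, every root has relative rank at most $2^{-\Gamma/2}$, for all choices of weights and leaf functions.*

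### 3.2 From Rank to Likelihood

Small relative rank rules out exact representation. It also rules out approximation, because a matrix of low rank cannot spread its mass over a long diagonal while keeping it off the other entries.

**Theorem 3.** *Let $P$ be $(\Delta,\Lambda)$-hard. Every model $Q$ of product depth $\Delta$ and size $s$, with $2\le s\le2^{\Lambda/20}$, satisfies*
$$d_{\rm TV}(P,Q)\ge1-3\cdot2^{-\Lambda/20},\qquad \mathrm{KL}(P\,\|\,Q)\ge\Gamma/10.$$

### 3.3 Hard Distributions

Both constructions rely on the following lemma.

**Lemma 4.** *Fix $z$. Let $A_1,\dots,A_J$ be disjoint, and let $d_j$ be the number of pairs with exactly one bit in $A_j$. Then*
$$\mathbb E_\sigma\prod_j2^{-|\delta(A_j)|/2}\le\prod_j(1+d_j)^{-1/40}.$$

#### 3.3.1 A Target of Linear Size

Fix $\Delta\ge1$ and $r\ge b\ge2$. Take a forest of $r$ ordered trees whose roots have depth $1$. Vertices of depth less than $\Delta$ have $b$ children. Vertices of depth $\Delta$ have four children, called *tips*. Every vertex $v$ carries a data bit $X_v$. Every vertex other than a tip also carries two independent uniform selector bits $\alpha_v$ and $\pi_v$.

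If $v$ has children $c_1,c_2,\dots$, put $c_0=v$ and define the *links* $e_i(v)=\{c_{i-1},c_i\}$ for $i\ge1$. The link $e_i(v)$ is *active* when all of the following hold:

- $\alpha_v=1$;
- $i\equiv\pi_v\pmod2$;
- if $i=1$, then $v$ is a root or its parent $w$ has $\alpha_w=0$.

Active links are disjoint. Indeed, the two links of a parent $w$ that meet a child $v$ have opposite parities and require $\alpha_w=1$, whereas $e_1(v)$ requires $\alpha_w=0$. Let $P_{\Delta,b,r}$ be the matching distribution that pairs the data bits along active links. It has $N$ variables, where $7rb^{\Delta-1}\le N\le10rb^{\Delta-1}$.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for $P=P_{\Delta,b,r}$.*

1. *$P$ is computed by a deterministic ordinary SPN of product depth $\Delta+1$ with $O(N)$ edges. Unfolded into a tree, this SPN has at most $120\,r(4b)^{\Delta-1}$ leaves.*
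2. *Every model $Q$ of product depth $\Delta$ and size $s$, with $2\le s\le2^{cb}$, satisfies*
$$d_{\rm TV}(P,Q)\ge1-3\cdot2^{-cb},\qquad\mathrm{KL}(P\,\|\,Q)\ge cr.$$

**Remark.** Taking $r=b$ gives $b\ge N^{1/\Delta}/10$, which is the hierarchy stated in the abstract. The separation is superpolynomial for all $\Delta\le(1-\varepsilon)\log N/\log\log N$. Taking instead $b=\lceil\log^2r\rceil$ with $\Delta$ fixed, every model of polynomial size loses $\Omega(N/(\log N)^{2\Delta-2})$ bits of expected log-likelihood per example. This holds however the structure and the parameters are learned.

#### 3.3.2 A Target of Polynomial Size

A target with more selector values gains a logarithmic factor in the exponent. Let $b\ge4$ be a power of two, and let $m$ be the least power of two that is at least $\log b$. Define
$$\ell_\Delta=2^{12},\qquad\ell_{\Delta-1}=bm\,\ell_\Delta,\qquad\ell_h=b\,\ell_{h+1}\quad(0\le h\le\Delta-2).$$

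A *block of depth $h$* consists of a left list and a right list, each of $\ell_h$ data bits. We begin with one block of depth $0$. Each block has a selector of $2\log\ell_h$ bits, encoding an independent uniform affine bijection of the field $\mathbb F_{\ell_h}$. The block first reorders its right list by this bijection. If $h<\Delta$, it then cuts both lists into consecutive pieces of length $\ell_{h+1}$, and corresponding pieces form the blocks of depth $h+1$. If $h=\Delta$, it pairs the two lists position by position.

Selectors are attached to positions in this recursion, so the set of selector variables is fixed. Call the resulting matching distribution $P'_{\Delta,b}$. It has $N=\Theta(b^\Delta\log b)$ variables.

**Theorem 6.** *Fix $\Delta\ge1$. The distribution $P'_{\Delta,b}$ is computed by a deterministic ordinary SPN of product depth $\Delta+1$ and size $N^{O(\Delta)}$. There is $c_\Delta>0$ such that, with $S=N^{c_\Delta(N/\log N)^{1/\Delta}}$, every model $Q$ of product depth $\Delta$ and size $s$, with $2\le s\le S$, satisfies $d_{\rm TV}(P'_{\Delta,b},Q)\ge1-3/S$.*

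Table 1 compares these bounds with the earlier ones.

**Table 1.** Size needed at product depth $\Delta$ for a target of product depth $\Delta+1$, with $\Delta$ fixed.

| Source | Target | Required fit | Lower bound |
|---|---|---|---|
| [11, 14] | polynomial size | exact | $N^{(\log N)^{\Omega(1/\Delta)}}$ |
| [2] | tree of size $L$ | exact | $\exp(L^{\Omega(1/\Delta)})$ |
| Theorem 5 | tree of size $L$ | $d_{\rm TV}\le0.99$ | $\exp(\Omega(L^{1/\Delta}))$ |
| Theorem 6 | polynomial size | $d_{\rm TV}\le0.99$ | $N^{\Omega((N/\log N)^{1/\Delta})}$ |

## 4 Optimality

### 4.1 Trees

Chillara et al. [2] observe that one layer of a formula can be removed at cost $\exp(O(L^{1/\Delta}\log L))$. The logarithm is unnecessary.

**Theorem 7.** *Every tree network with $L$ leaves and product depth at most $\Delta+1$ has an equivalent network of product depth at most $\Delta$ and size $O(L\,2^{L^{1/\Delta}})$. If the first is an ordinary SPN, so is the second.*

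For $r=b$, the tree in Theorem 5 has at most $(120b)^\Delta$ leaves. Taking $b=\lfloor L^{1/\Delta}/120\rfloor$ shows that the worst-case cost of removing a layer is $2^{\Theta(L^{1/\Delta})}$ whenever $L^{1/\Delta}\ge\log L$ and $L$ is large. The constants are absolute. In the worst case, approximation, subtraction and squaring together change only the constant in the exponent.

### 4.2 Multilinear Circuits

An arithmetic circuit is *syntactically multilinear* if the children of each product gate involve disjoint sets of variables. On Boolean inputs our leaves are affine functions, so every network is such a circuit. The converse holds up to a quadratic increase in size.

**Lemma 8.** *A syntactically multilinear circuit with $s$ gates and product depth $\Delta$ agrees on Boolean inputs with a network of size $O(s^2)$ and product depth at most $\Delta$.*

Kumar, Oliveira and Saptharishi [5] prove that every $N$-variate syntactically multilinear circuit of polynomial size has an equivalent one of product depth $\Delta$ and size $\exp(O(\Delta(N/\log N)^{1/\Delta}\log N))$. By Lemma 8, Theorem 6 is therefore optimal for every fixed $\Delta$. Removing one layer can be as expensive as reducing a network of arbitrary depth to product depth $\Delta$.

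We also close the gap left in [2] for syntactically multilinear circuits.

**Corollary 9.** *Over every field, and for all $\Delta\ge1$ and $L\ge240^\Delta$, there is an explicit polynomial with a syntactically multilinear formula of size $O(L)$ and product depth $\Delta+1$ that requires syntactically multilinear circuits of size $2^{\Omega(L^{1/\Delta})}$ at product depth $\Delta$.*

**Remark.** The bound in [2] is stated for circuits in which every gate computes a multilinear polynomial. Such a circuit unfolds into a formula of size $s^{O(\Delta)}$, which can be made syntactically multilinear without increasing its size or depth [13]. Corollary 9 thus gives $2^{\Omega(L^{1/\Delta}/\Delta)}$ in that setting, which is optimal for fixed $\Delta$.

## 5 Conclusion

We have found the optimal exponent for the cost of removing a layer from an SPN, and shown that it is unaffected by approximation, negative weights and squaring. The induced-tree expansion remains useful when it is no longer a mixture, because it bounds rank independently of the weights. We do not obtain a log-likelihood gap linear in $N$ for $\Delta\ge2$. We also leave open a superpolynomial separation for signed networks at depths between $\log N/\log\log N$ and $\log N$.

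## References

[1] S. Aaronson. Multilinear formulas and skepticism of quantum computing. STOC, 2004.

[2] S. Chillara, C. Engels, N. Limaye and S. Srinivasan. A near-optimal depth-hierarchy theorem for small-depth multilinear circuits. FOCS, 2018. arXiv:1804.02520.

[3] S. Chillara, N. Limaye and S. Srinivasan. Small-depth multilinear formula lower bounds for iterated matrix multiplication, with applications. arXiv:1710.05481.

[4] O. Delalleau and Y. Bengio. Shallow vs. deep sum-product networks. NIPS, 2011.

[5] M. Kumar, R. Oliveira and R. Saptharishi. Towards optimal depth reductions for syntactically multilinear circuits. arXiv:1902.07063.

[6] D. Kush and S. Saraf. Improved low-depth set-multilinear circuit lower bounds. arXiv:2205.00611.

[7] T. Lee, Z. Wei and R. de Wolf. Some upper and lower bounds on PSD-rank. Mathematical Programming, 2017.

[8] J. Leland and Y. Choi. On the hardness of approximating distributions with tractable probabilistic models. arXiv:2506.01281.

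[9] L. Loconte et al. Subtractive mixture models via squaring: representation and learning. ICLR, 2024.

[10] L. Loconte, S. Mengel and A. Vergari. Sum of squares circuits. AAAI, 2025.

[11] J. Martens and V. Medabalimi. On the expressive efficiency of sum product networks. arXiv:1411.7717.

[12] H. Poon and P. Domingos. Sum-product networks: a new deep architecture. UAI, 2011.

[13] R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. Journal of the ACM, 2009.

[14] R. Raz and A. Yehudayoff. Lower bounds and separations for constant depth multilinear circuits. Computational Complexity, 2009.

[15] B. Rossman, R. Servedio and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. FOCS, 2015.

[16] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

[17] L. Yin and H. Zhao. On the expressive power of tree-structured probabilistic circuits. arXiv:2410.05465.

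[18] H. Zhao, P. Poupart and G. Gordon. A unified approach for learning the parameters of sum-product networks. NIPS, 2016. arXiv:1601.00318.

## A Proof of the Rank and Distance Bounds

**Proof of Theorem 1.** Write $f_u$ for the function computed at $u$. Applying the distributive law at every growing node, as in [18], gives
$$f=\sum_{\mathcal T}w(\mathcal T)\prod_{u\text{ frozen in }\mathcal T}f_u,$$
where $w(\mathcal T)$ is the product of the weights on the kept edges. By completeness and decomposability, the frozen scopes of each $\mathcal T$ partition the variables. By (R1) and (R2), $\mathrm{rr}(f_u)\le\beta_u$. Now apply (R3). ∎

**Proof of Theorem 2.** Every growing node of level $h$ has at least $n_h$ marked bits. This holds at the root, is preserved by sum nodes, and is enforced at product nodes. Also $h\le\Delta-1$, because a growing child of a product node is not a leaf and so has a product node at or below it.

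*The good event.* Let $v$ be a product node that can grow at level $h$. Divide its frozen children into two families:

- those with fewer than $n_{h+1}$ marked bits, holding $\mu_1$ marked bits in total;
- the remaining ones, which are leaves, holding $\mu_2$ marked bits in total.

These families depend only on the graph and on $h$. By (H1), (H2) and Markov's inequality, each of the bounds
$$\prod_{\text{first family}}\beta_u\le2^{\Lambda/5-\kappa_{h+1}\mu_1},\qquad\prod_{\text{second family}}\beta_u\le2^{\Lambda/5-\kappa_\Delta\mu_2}\tag{1}$$
fails with probability at most $2^{-\Lambda/5}$. For a leaf $v$ that can be reached as a growing node, (H2) likewise gives
$$\beta_v\le2^{\Lambda/5-\kappa_\Delta t(v)}\tag{2}$$
except with probability $2^{-\Lambda/5}$.

A node can occur at no more than $s$ levels, so there are at most $2s^2$ such events. All the bounds hold together with probability at least $1-2s^22^{-\Lambda/5}\ge1-2^{1-\Lambda/10}$. Assume that they do.

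*Bottom-up evaluation.* For a node $u$ growing at level $h$, let $R_h(u)$ be the sum, over all ways to continue growing from $u$, of the product of the frozen values. We claim that
$$R_h(u)\le2^{-\kappa_{h+1}t(u)/2}.\tag{3}$$
We use downward induction on $h$. The quantity $R_h(u)$ is a sum of at most $s$ terms $R_h(v)$, where each $v$ is a leaf or a product node with the same scope as $u$.

Let $v$ be a product node. It has growing children only if $h+1\le\Delta-1$. By induction, each such child $u'$ contributes a factor of at most
$$2^{-\kappa_{h+2}t(u')/2}\le2^{-\kappa_{h+1}t(u')}.$$
Combining this with (1) and $\kappa_\Delta\ge\kappa_{h+1}$ gives
$$R_h(v)\le2^{2\Lambda/5-\kappa_{h+1}t(u)}.$$
If $v$ is a leaf, the same bound follows from (2). Hence
$$R_h(u)\le s\,2^{2\Lambda/5-\kappa_{h+1}t(u)}\le2^{\Lambda/2-\kappa_{h+1}t(u)}.$$
Since $\kappa_{h+1}t(u)\ge\kappa_{h+1}n_h\ge\Lambda$, this proves (3).

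At a root, (3) reads $R_0\le2^{-\Gamma/2}$, and Theorem 1 completes the proof. ∎

**Proof of Theorem 3.** Call $z$ *good* if the conclusion of Theorem 2 holds for some orientation. Then $P(z\text{ is not good})\le2^{1-\Lambda/10}$. This is at most $1/2$, since $s\ge2$ forces $\Lambda\ge20$.

Fix a good $z$ and such an orientation, and put $D=2^{|M_z|}$. Let $G_k$ be the $D\times D$ matrix of $f_k$, scaled so that
$$q_{ij}=\sum_k|G_k(i,j)|^p$$
is the probability that $Q$ gives to the corresponding input. Then $\sum_{i,j}q_{ij}\le Q(z)$, and $P(\cdot\mid z)$ is uniform on the diagonal. Since $K\le s$,
$$\rho:=\frac1D\sum_k\operatorname{rank}G_k\le s\,2^{-\Gamma/2}\le2^{-2\Gamma/5}.$$

Let $\Pi_k$ be the orthogonal projection onto the span of the rows of $G_k$. Put $\lambda_i=\sum_k\|\Pi_k\mathbf e_i\|^2$, where $\mathbf e_i$ is the $i$th standard basis vector. Taking traces gives $\sum_i\lambda_i=\rho D$. Row $i$ of $G_k$ lies in the range of $\Pi_k$, so
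$$|G_k(i,i)|\le\sqrt{\lambda_i}\,\|G_k(i,\cdot)\|_2\le\sqrt{\lambda_i}\,\|G_k(i,\cdot)\|_p.$$
Raising to the power $p$ and summing over $k$ gives $q_{ii}\le\lambda_i^{p/2}\sum_jq_{ij}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\sum_i\sqrt{q_{ii}/D}\le\Big(\frac1D\sum_i\lambda_i^{p/2}\Big)^{1/2}\sqrt{Q(z)}\le\rho^{p/4}\sqrt{Q(z)}\le2^{-\Gamma/10}\sqrt{Q(z)}.\tag{4}$$

For any other $z$, the left-hand side of (4) is at most $\sqrt{Q(z)}$. Multiply by $\sqrt{P(z)}$, sum over $z$, and apply Cauchy–Schwarz separately to the good values and the rest. This gives
$$1-d_{\rm TV}(P,Q)=\sum_x\min\{P(x),Q(x)\}\le\sum_x\sqrt{P(x)Q(x)}\le2^{-\Gamma/10}+2^{1/2-\Lambda/20}\le3\cdot2^{-\Lambda/20}.$$

For the second claim we may assume that $Q(z)>0$ whenever $P(z)>0$. Jensen's inequality gives $\mathrm{KL}(P_1\|Q_1)\ge-2\log\sum_x\sqrt{P_1(x)Q_1(x)}$ for any distributions $P_1,Q_1$. By (4), the divergence between $P(\cdot\mid z)$ and $Q(\cdot\mid z)$ is therefore at least $\Gamma/5$ for good $z$. The chain rule now yields $\mathrm{KL}(P\|Q)\ge\Gamma/10$. ∎

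## B Proof of the Linear-Size Separation

**Proof of Lemma 4.** Let $S_d$ be a sum of $d$ independent uniform signs. We first show that, for every integer $y$,
$$\mathbb E\,2^{-|y+S_d|/2}\le(1+d)^{-1/10}.\tag{5}$$
This is trivial for $d=0$. For $d\ge1$, conditioning on all signs but one bounds the left-hand side by $3/4$, which suffices when $d\le15$. For larger $d$, each value of $S_d$ has probability at most $(1+d)^{-1/2}$, and the sum of $2^{-|k|/2}$ over the integers $k$ of one parity is at most $3$. The resulting bound $3(1+d)^{-1/2}$ suffices when $d\ge15$.

For a set $I$ of indices and $j\in I$, let $d'_j$ count the pairs that join $A_j$ to a bit outside $\bigcup_{i\in I}A_i$. Condition on the orientations of all pairs not counted in this way. The imbalances $\delta(A_j)$ for $j\in I$ are then independent, and each is an integer plus a copy of $S_{d'_j}$. Dropping the factors with $j\notin I$ and using (5), the expectation in the lemma is at most $\prod_{j\in I}(1+d'_j)^{-1/10}$.

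If $I$ is a uniformly random subset, then $\mathbb E[\mathbf 1_{j\in I}\,d'_j]\ge d_j/4$. By concavity, $\log(1+d'_j)\ge(d'_j/d_j)\log(1+d_j)$ whenever $d_j>0$. Hence some $I$ satisfies
$$\sum_{j\in I}\log(1+d'_j)\ge\frac14\sum_j\log(1+d_j).\qquad∎$$

**Proof of Theorem 5.**

*The network.* For a non-tip vertex $v$ and $g\in\{0,1\}$, let $F_v^g$ be the distribution, given that the parent $w$ of $v$ has $\alpha_w=g$, of the following variables:

- the selectors at and below $v$;
- the data bits strictly below $v$;
- the bit $X_v$, if $g=0$.

For a root of the forest we take $g=0$.

At depth $\Delta$, the distribution $F_v^g$ has at most 7 variables and at most 16 points in its support. It is thus a deterministic sum of products of indicators, with product depth 1 and at most 112 leaves.

At smaller depths,
$$F_v^g=\frac14\sum_{\alpha,\pi\in\{0,1\}}\mathbb I[\alpha_v=\alpha]\,\mathbb I[\pi_v=\pi]\prod_eE_e\prod_u\mathbb I[X_u=0]\prod_{c\text{ child of }v}F_c^\alpha.$$
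Here $e$ ranges over the links of $v$ that are active given $(g,\alpha,\pi)$, and
$$E_{\{u,u'\}}=\tfrac12\,\mathbb I[X_u=0]\,\mathbb I[X_{u'}=0]+\tfrac12\,\mathbb I[X_u=1]\,\mathbb I[X_{u'}=1].$$
The index $u$ ranges over the vertices not covered by those links among $v$ (included if $g=0$) and the children of $v$ (included if $\alpha=1$).

Each summand uses every variable of $F_v^g$ in exactly one factor, and the selector indicators make the summands mutually exclusive. So the network is complete, decomposable and deterministic. A vertex of depth $h$ has product depth $\Delta-h+1$. Since $P$ is the product of $F_v^0$ over the roots of the forest, its product depth is $\Delta+1$.

Each vertex contributes two subnetworks, each with a number of new edges linear in its number of children. This gives $O(N)$ edges in total. If $L_h$ bounds the number of leaves after unfolding at depth $h$, we can take $L_\Delta=112$ and $L_h=4b(L_{h+1}+4)$. Thus $L_h+5\le4b(L_{h+1}+5)$, and the whole tree has at most $117\,r(4b)^{\Delta-1}$ leaves.

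*Hardness.* Mark the data bits of the tips, and put
$$n_h=4b^{\Delta-h},\qquad\kappa_h=\frac1{2000\,n_h},\qquad\Lambda=\frac b{2000}.$$
A vertex of depth $h$ has exactly $n_h$ tips below it. We have $t_*=rn_1\ge n_0$ and $\Gamma=r/2000$, and the numerical conditions of Definition 3 hold.

To verify (H1), form a bipartite multigraph between the sets $A_j$ and the vertices of depth $h$. Each tip in $A_j$ contributes an edge from $A_j$ to its ancestor of depth $h$. There are $\mu$ edges, and all degrees are at most $n_h$. By König's edge-colouring theorem, there is a matching with at least $\mu/n_h$ edges.

Suppose that $A_j$ is matched to $v$. Then $A_j$ contains a tip below $v$. Since $t(A_j)<n_h$, it also misses one. The links whose two ends lie strictly below $v$ connect all vertices strictly below $v$. So one of these links has exactly one end in $A_j$.

This link is active with probability at least $1/8$, and its activity depends only on the selectors at and below $v$. Distinct matched vertices have disjoint subtrees, so these events are independent. When the link is active, $d_j\ge1$. Lemma 4 now gives
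$$\mathbb E\prod_j2^{-|\delta(A_j)|/2}\le\Big(1-\frac{1-2^{-1/40}}8\Big)^{\mu/n_h}\le2^{-\mu/(400n_h)}\le2^{-\kappa_h\mu}.$$

To verify (H2), choose $\lfloor t(A_j)/3\rfloor\ge t(A_j)/5$ disjoint triples of tips in each $A_j$. Say that two triples conflict if a tip of one has the same parent as a tip of the other. Each triple conflicts with at most nine others, so we can keep at least $\mu/50$ triples with no conflicts among them.

Call a kept triple *live* if every parent $v$ of its tips has $\alpha_v=1$ and $\pi_v=0$. The kept triples are live independently, each with probability at least $1/64$. All three bits of a live triple are paired, because $e_2(v)$ and $e_4(v)$ are active. If $A_j$ contains $k$ live triples, then $a(A_j)\ge3k$, and so $\min\{1,2^{1-a(A_j)/2}\}\le2^{-k/2}$. The expectation in (H2) is therefore at most
$$\Big(1-\frac{1-2^{-1/2}}{64}\Big)^{\mu/50}\le2^{-\mu/8000}=2^{-\kappa_\Delta\mu}.$$

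Thus $P$ is $(\Delta,b/2000)$-hard. Theorem 3 gives part 2 with $c=1/40000$. ∎

## C Proof of the Polynomial-Size Separation

**Proof of Theorem 6.**

*The network.* A block of depth $\Delta$ has a constant number of variables, so it is a deterministic sum of products of constant size. A block of depth $h<\Delta$ is a sum over its fewer than $\ell_h^2$ selector values. Each summand is the product of the selector's indicators and the networks of the sub-blocks. All summands have the same scope and are mutually exclusive. The resulting tree has product depth $\Delta+1$ and size $O(\ell_0\prod_{h<\Delta}\ell_h^2)=N^{O(\Delta)}$.

*Hardness.* Mark all data bits, and put
$$n_h=\frac{\ell_h}2,\qquad\kappa_h=\frac{\log\ell_h}{200\,\ell_h},\qquad\Lambda=\frac{b\log b}{400}.$$
The ratio $q=\ell_h/\ell_{h+1}$ is at least 4, and $\log\ell_{h+1}\ge12$. Hence $\kappa_{h+1}/\kappa_h\ge q/(1+\frac{\log q}{12})\ge2$. Moreover,
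$$\kappa_hn_{h-1}=\frac{\ell_{h-1}}{\ell_h}\cdot\frac{\log\ell_h}{400}\ge\Lambda.$$
For $h<\Delta$ this uses $\ell_h\ge b$, and for $h=\Delta$ it uses $m\ge\log b$.

Every data bit is paired. So if $t(A_j)\ge n_\Delta$, then $2^{1-a(A_j)/2}\le2^{-t(A_j)/4}$. Since $\kappa_\Delta\le1/4$, this proves (H2).

For (H1), write $\ell=\ell_h$ and condition on the selectors of depth less than $h$. This fixes the blocks of depth $h$, and the matchings inside different blocks are independent. Inside one block, the matching is a uniform affine bijection composed with an independent permutation. Hence the partners of any two distinct left bits form a uniform ordered pair of distinct right bits.

Fix a block $B$. Consider a nonempty piece $A_j\cap B$ with $k_1$ left bits and $k_2$ right bits, and put $k=k_1+k_2<\ell/2$. Let $Y$ be the number of pairs inside the piece. It is a sum of $k_1$ indicators with nonpositive covariances, so
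$$\operatorname{Var}Y\le\mathbb EY=\frac{k_1k_2}\ell\le\frac{k^2}{4\ell}\le\frac k8.$$
By Chebyshev's inequality,
$$\Pr[Y\ge k/4]\le\frac{k^2/(4\ell)}{(k/8)^2}=\frac{16}\ell.$$
If $Y<k/4$, then more than $k/2$ bits of the piece have their partner outside $A_j$.

Let $\mu_B=\sum_jt(A_j\cap B)$, and let $d_B$ count the bits in these pieces whose partner lies outside their own set $A_j$. Assume that $\mu_B>0$. By Markov's inequality, the pieces with $Y\ge k/4$ hold half or more of the $\mu_B$ bits with probability at most $32/\ell$. Otherwise $d_B\ge\mu_B/4$. Therefore $W_B=\ell^{-d_B/(20\mu_B)}$ satisfies
$$\mathbb EW_B\le\ell^{-1/80}+32/\ell\le\ell^{-1/100},$$
where the last inequality holds for all $\ell\ge2^{12}$.

Each $d_j$ is at most $\ell$, so concavity gives $1+d_j\ge\ell^{d_j/\ell}$. Also $\sum_jd_j=\sum_Bd_B$, and $\mu_B\le2\ell$. Lemma 4, independence of the blocks and Jensen's inequality now give
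$$\mathbb E\prod_j2^{-|\delta(A_j)|/2}\le\prod_{B:\,\mu_B>0}\mathbb E\,W_B^{\mu_B/(2\ell)}\le\ell^{-\mu/(200\ell)}=2^{-\kappa_h\mu}.$$
This holds for every value of the conditioned selectors, which proves (H1).

Finally, $N=\Theta(b^\Delta\log b)$ implies $\Lambda=\Theta((N/\log N)^{1/\Delta}\log N)$ for fixed $\Delta$. Apply Theorem 3. ∎

## D Proof of the Optimality Results

**Proof of Theorem 7.** Put $\theta=L^{1/\Delta}$. Merge adjacent sum nodes and eliminate internal nodes with one child, keeping any scalar factor as a weight. The tree now has $O(L)$ nodes. Call leaves and product nodes *terms*. The root and every child of a product node are linear combinations of terms.

We show by induction on $d$ that a term with at most $\theta^d$ leaves and product depth at most $d+1$ can be computed in product depth at most $d$. If $d=0$, the term is a leaf.

Let $d\ge1$ and let $v$ be a product node. Among the terms of its children, call a term *large* if it has more than $\theta^{d-1}$ leaves. There are fewer than $\theta$ large terms, and each is a product node. By induction, every other term can be computed in product depth at most $d-1$.

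In each child of $v$, collect the terms that are not large into one sum node. If the $j$th child has $k_j$ large terms, then expanding the product at $v$ produces at most $\prod_j(1+k_j)\le2^\theta$ products. In each of them, replace every chosen large term by its children, which have product depth at most $d-1$. The result has product depth at most $d$. It is complete and decomposable, and nonnegative weights remain nonnegative.

Apply the claim with $d=\Delta$ to the terms of the root. Each original product node is processed at most once. It creates at most $2^\theta$ product nodes, one sum node above them, and one sum node per child. All subnetworks are shared, so the total size is $O(L2^\theta)$. ∎

**Proof of Lemma 8.** Evaluate all gates that involve no variable, and move constant factors of product gates onto the weights of new sum gates. Place a sum gate above the output and declare its scope to be all the variables. Merge adjacent sum gates.

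For each sum gate $u$, combine its input and constant children into one leaf with the scope of $u$. If a product child $v$ of $u$ has a smaller scope, replace it by a copy of $v$ with one more child, namely the constant leaf $1$ on the missing variables. The result is complete and decomposable. Its product depth has not increased, and it has $O(s^2)$ nodes. ∎

**Proof of Corollary 9.** Take $r=b=\lfloor L^{1/\Delta}/120\rfloor\ge2$. In the tree of Theorem 5, set all weights to $1$ and write the indicators as $x$ and $1-x$. This gives a syntactically multilinear formula of size $O(L)$ and product depth $\Delta+1$. By determinism, it computes the indicator of the support of $P_{\Delta,b,b}$ on Boolean inputs, over any field. Its matrix is therefore the identity for every $(z,\sigma)$, and its relative rank is $1$.

A circuit for this polynomial with $s$ gates and product depth $\Delta$ gives, by Lemma 8, a network of size $O(s^2)$. If that size were at most $2^{b/40000}$, Theorem 2 would give some $(z,\sigma)$ with relative rank less than $1$. Hence $s\ge2^{\Omega(b)}=2^{\Omega(L^{1/\Delta})}$. ∎
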